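# The Price of a Dendrogram in Supervised Clustering of Many Treatments: A Pooling Approach to Convex Fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex fusion penalties cluster treatments with similar regression coefficients, and their solution paths are displayed as dendrograms. This display is valid only if fused treatments never separate. We ask what it costs to guarantee this property, allowing any convex penalty. The answer depends on the differences among the treatment-specific Gram matrices, which persist under randomization. Consider a trial with $M$ treatments, $n$ patients and at least two coefficients per treatment. When $n\ll M^3$, every convex penalty that guarantees a dendrogram needs a separation of order $(M^3/n)^{1/4}$ standard errors to distinguish two large groups. We construct a penalty that attains this order up to logarithms, and for fixed designs our bounds match up to constants. At a fixed effect size, a guaranteed dendrogram thus raises the number of patients needed from order $M\log M$ to about $M^{5/3}$. We also show that $n\approx M^3$ is the threshold at which ordinary $\ell_1$ fusion becomes hierarchical.

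## 1 Introduction

Learning an Individualized Treatment Rule (ITR) is difficult when there are many treatments and few patients receive each one. Ma, Zeng and Liu [1] proposed Supervised Clustering using Adaptive Fusion (SCAF) for this setting. It fits one linear model per treatment and penalizes differences between coefficient vectors. Three features make the approach attractive: a convex criterion, recovery of the treatment groups, and a solution path drawn as a dendrogram. The theory in [1], like that in the related work [2, 3], concerns recovery at a suitable tuning parameter. It does not address whether the path is a tree.

**Problem description.** We study two questions. *(1) When is the path of supervised fusion guaranteed to be a dendrogram? (2) If the usual penalty gives no such guarantee, can another convex penalty give one and still recover the groups?*

**Related work and our method.** In unsupervised convex clustering, the guarantee is free. Uniform weights give a tree for the $\ell_1$ norm [4] and the $\ell_2$ norm [5, 6], and they recover large groups whose separation is a constant multiple of their diameter [7]. Chiquet, Gutierrez and Rigaill [5] also allow unequal group sizes $n_a$, which they offset with the weights $n_an_{a'}$. This is the closest result to ours, and in regression terms it covers Gram matrices that are multiples of the identity. Further sufficient conditions are known for submodular penalties [8] and for weights adapted to a tree [9]. We know of no earlier lower bound that applies to all convex hierarchical penalties.

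Our method rests on the following observation. Under a hierarchical convex penalty, pooling the data of treatments within a fitted cluster does not change the fit. This is akin to the invariance criteria for resolvents in [10]. With scalar Gram matrices, pooling stays in the convex hull of the estimates, in line with the disjoint convex hulls of clusters found in [11]. With general Gram matrices, repeated pooling can carry an estimate far outside that hull, and the cluster must absorb every treatment it can reach.

**Contribution.** (1) If the Gram matrices vary by order $\delta$, we show that a cluster of $N$ treatments absorbs everything within order $\sqrt{N\delta}$ times its own spread. This holds for every convex hierarchical penalty, pairwise or not. (2) We construct a convex hierarchical penalty that matches this bound for two groups. (3) We give a sufficient and a necessary condition for $\ell_1$ fusion to be hierarchical, both at the scale $\delta=1/M$. (4) We derive the resulting thresholds for randomized trials.

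## 2 Methodology

Each treatment $a\in\{1,\dots,M\}$ is given to $m$ patients, so $n=mM$. After removal of the main effect, the outcome follows
$$
\bar Y=X^{\mathsf T}\beta^0_A+\varepsilon,\qquad X\in\mathbb R^d .
$$
Let $\mathbf X_a$ be the design matrix of treatment $a$. Assume that $G_a=\mathbf X_a^{\mathsf T}\mathbf X_a/m$ is invertible, and let $b_a$ be the least squares estimate of $\beta_a^0$.

We write $|\cdot|$ for the Euclidean norm, the Frobenius norm or cardinality, and $|A|_\infty$ for the largest absolute row sum of a matrix. For $x=(x_1,\dots,x_M)\in(\mathbb R^d)^M$, set
$$
\langle x,y\rangle=\sum_a x_a^{\mathsf T}G_ay_a,\qquad \|x\|^2=\langle x,x\rangle,\qquad \|x\|_\infty=\max_a|x_a|.
$$
Orthogonality, subgradients and support functions refer to this inner product. Up to a rescaling of $\lambda$, the penalized least squares estimator is
$$
\hat\beta(\lambda)=\arg\min_\beta\Big\{\tfrac12\|b-\beta\|^2+\lambda P(\beta)\Big\}.\tag{1}
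$$
A *penalty* $P$ is any finite convex function, and it may depend on the design. Uniform $\ell_1$ fusion is $P_1(\beta)=\sum_{a<a'}\sum_j|\beta_{aj}-\beta_{a'j}|$. The *clusters* of the fit are the level sets of $a\mapsto\hat\beta_a(\lambda)$.

**Definition.** A penalty is *hierarchical* for the given design if, for every $b$ and all $0<\lambda<\lambda'$, the equality $\hat\beta_a(\lambda)=\hat\beta_{a'}(\lambda)$ implies $\hat\beta_a(\lambda')=\hat\beta_{a'}(\lambda')$.

This is the property established in [4, 5, 6] for the unsupervised problem.

For a set $S$ of treatments, let
$$
G_S=\sum_{a\in S}G_a,\qquad \bar x_S=G_S^{-1}\sum_{a\in S}G_ax_a .
$$
Thus $\bar b_S$ is the least squares estimate from the combined data of $S$. The *pooling* $\Pi_S$ replaces $x_a$ by $\bar x_S$ for each $a\in S$. It is the orthogonal projection onto the vectors that are constant on $S$.

**Lemma 1.** *Let $P$ be hierarchical, fix $\lambda>0$, and let $F(x)$ be the solution of (1) with $b=x$.*

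*(a) If $x_a=x_{a'}$, then $F(x)_a=F(x)_{a'}$.*

*(b) The set $\{x:F(x)=\beta\}$ is convex, and it is mapped into itself by $\Pi_S$ whenever $\beta$ is constant on $S$.*

## 3 Algorithm for pooling

We outline how poolings move an estimate a long way. The error analysis is in Appendix A.2.

Suppose that two equal sets of treatments carry the values $v$ and $-v$. Cut their union into $L$ equal tiles, with the first $L/2$ tiles carrying $v$. Given a unit vector $e$, split tile $i$ into halves $J_i^\pm$ whose average Gram matrices are close to $I\pm\theta(ee^{\mathsf T}+\gamma I)$. Here $\gamma$ is a scalar and $1/\theta$ is an even integer.

---

**Algorithm 1: Reflection by pooling**

**Step 1**: Place tile $i$ at the point $i/L$ of the circle $\mathbb R/\mathbb Z$.

**Step 2**: For $t=1,\dots,L/\theta$, pool $J_i^+\cup J_{i+t}^-$ for every $i$, with indices modulo $L$.

**Step 3**: Pool the tiles with $i/L-\gamma/2\in(0,\frac12]$ modulo 1. Separately, pool the other tiles.

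---

The halves circulate in opposite directions, as in a countercurrent heat exchanger. The component along $e$ gains half a turn on the other components. The final values are therefore close to $\pm(v-2(e^{\mathsf T}v)e)$.

In effect, pooling imitates an elastic collision of the kind used in kinetic theory [12]. Three such collisions turn the values $\pm v$ into values of length $\sqrt2|v|$, carried by half as many treatments. This can be repeated until only order $1/\delta$ treatments remain, which gives the factor $\sqrt{N\delta}$.

## 4 Theoretical properties

Let $R$ and $R'$ be disjoint sets of $N$ treatments. The first assumption says that their Gram matrices vary on the scale $\delta\in(0,1]$ and do not concentrate near a proper subspace.

**Assumption 1.** For some $\kappa\ge1$, we have $G_a\succeq I/\kappa$ and $|G_a-I|\le\kappa\delta$ for all $a\in R\cup R'$. Moreover, $N^{-1}\sum_{a\in R}\{\operatorname{tr}(HG_a)\}^2\ge(\delta/\kappa)^2|H|^2$ for every symmetric $H$.

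**Theorem 1** (Lower bound). *Let $d\ge2$. There are $c,C>0$, depending only on $(d,\kappa)$, with the following property. Suppose that Assumption 1 holds, $N\delta\ge C$, and $P$ is hierarchical. If a cluster of $\hat\beta(\lambda)$ contains $R\cup R'$, then it contains every treatment $a$ with*
$$
|b_a-\bar b_R|<c\sqrt{N\delta}\;|\bar b_R-\bar b_{R'}|.
$$

The obstruction is present even without noise. Among three groups, the two closest cannot merge first unless the third is of order $\sqrt{N\delta}$ times as far away.

For the upper bound, fix $\alpha\in(0,1/3]$ and call $S$ *admissible* if $\alpha M\le|S|\le(1-\alpha)M$. Given a partition of the treatments, its *residual* $z$ is defined by $z_a=b_a-\bar b_S$, where $S$ is the group containing $a$.

**Theorem 2** (Upper bound). *There are $\delta_0,C>0$, depending only on $\alpha$, with the following property. If $0<\delta\le\delta_0$ and $\max_a|G_a-I|\le\delta$, there is a hierarchical seminorm $P$, depending only on the design and $(\alpha,\delta)$, whose path contains every admissible partition $\{S,S^c\}$ satisfying*
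$$
|\bar b_S-\bar b_{S^c}|>C\big(\|z\|_\infty+\sqrt\delta\,\|z\|\big).
$$

To compare the two theorems, take $S=R\cup R'$ and let $b$ be constant on each of $R$, $R'$ and $S^c$. Then $\sqrt\delta\|z\|\asymp\sqrt{N\delta}\,|\bar b_R-\bar b_{R'}|$, so the bounds agree up to constants.

Ordinary fusion recovers groups without the term $\sqrt\delta\|z\|$, but it is hierarchical only for nearly identical designs.

**Theorem 3** (Uniform $\ell_1$ fusion).

*(a) If $\max_a|G_a-I|_\infty\le1/M$, then $P_1$ is hierarchical.*

*(b) If $P_1$ is hierarchical, then $(M-2)\,|(G_a-G_{a'})(G_a+G_{a'})^{-1}|_\infty\le1$ for all $a,a'$.*

*(c) Suppose that $\max_a|G_a-I|\le\alpha/(8\sqrt d)$. A partition into groups of size at least $\alpha M$ lies on the path of $P_1$ whenever its pooled estimates are more than $32\sqrt d\,\|z\|_\infty/\alpha$ apart.*

Two Gram matrices equal to $(1\pm t)I$ show that $1/M$ in (a) cannot be replaced by any number exceeding $1/(M-2)$. Part (c) adapts the usual certificate for convex clustering [5, 7].

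We now turn to randomized trials.

**Assumption 2.** The dimension $d\ge2$ is fixed and $m\ge d$. The covariates of all patients are i.i.d. from a fixed sub-Gaussian law with $\mathbb E XX^{\mathsf T}=I$. Either $X$ has a density, or $X=(1,Z^{\mathsf T})^{\mathsf T}$ and $Z$ has a density. The errors are i.i.d. $N(0,\sigma^2)$ and independent of the covariates.

**Theorem 4** (Randomized trials). *Suppose that Assumption 2 holds, and let $\Lambda=(M^3/n)^{1/4}$. There are $c,C>0$, depending only on $\alpha$ and the law of $X$, such that the following statements hold with probability tending to one as $M\to\infty$.*

*(a) Suppose that $n\le cM^3$ and $\max_{a,a'}|\beta^0_a-\beta^0_{a'}|\le c\Lambda\sigma/\sqrt m$. Then no hierarchical penalty, at any $\lambda$, produces two clusters of size at least $\alpha M$.*

*(b) Suppose that $m\ge C\log M$ and there are two admissible true groups, whose coefficients are at distance $\Delta$. The true partition lies on the path of the penalty in Theorem 2 if*
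$$
\Delta\ge C\big\{\sqrt{\log M}+\Lambda(\log M)^{1/4}\big\}\sigma/\sqrt m .
$$
*It lies on the path of $P_1$ if $\Delta\ge C\sigma\sqrt{(\log M)/m}$.*

*(c) The penalty $P_1$ is hierarchical if $n\ge CM^3\log M$, and it is not hierarchical if $n\le cM^3$.*

For fixed $\Delta/\sigma$, convex recovery is thus possible with order $M\log M$ patients. Convex hierarchical recovery requires order $M^{5/3}$ patients, and order $M^{5/3}(\log M)^{1/3}$ suffices.

## 5 Discussion

In supervised clustering, convexity and a guaranteed dendrogram together carry a polynomial statistical cost. Sampling variation in the Gram matrices is enough to create it, even with an intercept and a single covariate.

The guarantee studied here concerns all responses. We do not estimate how often a path splits, and we do not rule out response-dependent weights that yield a tree only for the observed data. The capped weights of [1] do not, however, restore the guarantee. When computed from $b$, they are all equal once $b$ is small enough, so any split of $P_1$ reappears after rescaling.

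Several questions remain open. The bounds in Theorem 4 differ by logarithmic factors. Theorem 2 covers two groups and is an existence result, for which we have no efficient algorithm. It would be useful to find a tractable penalty attaining the same bound for more groups.

# Supplement

## A Proof of theorems

### A.1 Proof of Lemma 1

The proximal map $F$ satisfies $\|F(x)-F(y)\|^2\le\langle F(x)-F(y),x-y\rangle$, and in particular it is continuous [13].

For (a), take $g\in\partial P(x)$ and $0<t<\lambda$. The fit to $x+tg$ with tuning parameter $t$ is $x$. Hence $F(x+tg)$ fuses $a$ and $a'$. Now let $t\to0$.

For (b), the set equals $\beta+\lambda\partial P(\beta)$, which is convex. Let $F(x)=\beta$ and $\beta'=F(\Pi_Sx)$. By (a), $\beta'$ is constant on $S$, and so is $\beta$. Therefore $\|\beta-\beta'\|^2\le\langle\beta-\beta',x-\Pi_Sx\rangle=0$. □

### A.2 Proof of Theorem 1

Constants in this proof depend only on $(d,\kappa)$. A linear change of covariates with bounded condition number makes $G_R=NI$ and preserves Assumption 1 with a larger $\kappa$. The matrices $W_a=(G_a-I)/\delta$, $a\in R$, are then bounded and sum to zero.

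The Steinitz lemma [14] states that vectors of norm at most one in a $D$-dimensional normed space, with sum zero, can be ordered so that all partial sums have norm at most $D$. Apply it to the centered vectors $(W_a,W_a\otimes W_a)$. We obtain an ordering of $R$ in which every interval $J$ satisfies
$$
\sum_{a\in J}W_a=O(1),\qquad \sum_{a\in J}W_a\otimes W_a=\frac{|J|}N\sum_{a\in R}W_a\otimes W_a+O(1).\tag{2}
$$

**Lemma 2.** *There is $\theta\asymp\delta$, with $1/\theta$ an even integer, such that the following holds. For each unit vector $e$ there is $E=ee^{\mathsf T}+\gamma I$, with $|\gamma|\le C$, for which every interval of $2k$ treatments splits into two sets $J^\pm$ of size $k$ with $G_{J^\pm}=k(I\pm\theta E)+O(\delta)$.*

*Proof.* Let $\Gamma H=N^{-1}\sum_{a\in R}\operatorname{tr}(HW_a)W_a$. For traceless symmetric $H$, Assumption 1 gives $\operatorname{tr}(H\,\Gamma H)\ge c|H|^2$. Hence there is a bounded traceless $H$ such that $E=\Gamma H$ has the same traceless part as $ee^{\mathsf T}$.

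Choose $\theta/\delta$ small enough, uniformly in $e$, that $\psi_a=(\theta/\delta)\operatorname{tr}(HW_a)$ lies in $[-1,1]$. By (2),
$$
\sum_J\psi_a=O(1),\qquad\sum_J\psi_aW_a=2k(\theta/\delta)E+O(1).
$$
Consider the polytope of vectors in $[-1,1]^J$ with the same two sums as $\psi$. It is defined by $O(1)$ equations, so a vertex has $O(1)$ coordinates other than $\pm1$. Round these coordinates, then flip $O(1)$ signs to make the sum zero. The positive and negative coordinates give $J^+$ and $J^-$. □

Fix a large constant $\tau_0$. For a power of two $r$ with $r\delta\ge\tau_0$, let $k(r)$ be the largest power of two not exceeding $\sqrt{r\delta}$. Starting at its first element, cut $R$ into consecutive *tiles* of length $2k(r)$. An *$r$-block* is a union of such tiles containing $r$ treatments. If $r\delta\ge2\tau_0$, an $r$-block splits into two $(r/2)$-blocks.

**Lemma 3.** *Suppose that two disjoint $r$-blocks carry the constant values $w\pm v$, and let $|v'|=|v|$. Poolings within their union can produce two disjoint $r$-blocks carrying constant values within $C(r\delta)^{-1/10}|v|$ of $w\pm v'$.*

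*Proof.* We may assume $w=0$ and $v'\ne v$. Put $e=(v-v')/|v-v'|$, so that $v'=v-2(e^{\mathsf T}v)e$. Set
$$
\tau=r\delta,\quad k=k(r),\quad L=r/k,\quad h=1/(2L),\quad T=L/\theta,\quad \eta=\tau^{-1/5}.
$$
Then $k\asymp L\delta\asymp\sqrt\tau$. Run Algorithm 1 with the halves given by Lemma 2.

At time $t$, assign $J_i^\pm$ the position $i/L\pm th$. The two halves pooled in round $t$ have a common position $s$, and they arrive from $s-h$ and $s+h$. Their values are combined with matrix weights $A$ and $I-A$, where
$$
A=\tfrac12(I+\theta E)+O(\delta/k).
$$

Choose a smooth $f$ with $f(s+\frac12)=-f(s)$, $f=1$ on $[\eta,\frac12-\eta]$, $|f|\le1$, $|f'|\le C/\eta$ and $|f''|\le C/\eta^2$. Define
$$
U_t(s)=f\big(s-(1+\gamma)\theta ht\big)(e^{\mathsf T}v)e+f(s-\gamma\theta ht)\big(v-(e^{\mathsf T}v)e\big).
$$
Since $\partial_tU=-\theta hE\,\partial_sU$, Taylor's formula gives
$$
\big|AU_{t-1}(s-h)+(I-A)U_{t-1}(s+h)-U_t(s)\big|\le C|v|\Big(\frac{h^2}{\eta^2}+\frac{h\delta}{k\eta}\Big).
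$$

Compare the actual values with $U_t$, evaluated at the current positions, in the norm $r^{-1/2}\|\cdot\|$ on the two blocks. Initially they differ on an $O(\eta)$ fraction of the tiles. Each round is an orthogonal projection, so it does not enlarge earlier errors. The error at time $T$ is therefore at most
$$
C|v|\Big(\sqrt\eta+\frac1{L\delta\eta^2}+\frac1{k\eta}\Big)\le C|v|\tau^{-1/10}.
$$
Because $Th=1/(2\theta)$ is an integer, every half is back at its initial position. Also $U_T(s)=f(s-\gamma/2)v'$. Up to a further error $C\sqrt\eta|v|$, this equals $\pm v'$ on the two $r$-blocks of Step 3. That step is one more orthogonal projection, and it fixes the vector with these two values. □

We now prove the theorem in three steps.

*Initialization.* Let $\nu=|\bar b_R-\bar b_{R'}|$, which we may assume is positive. Let $r_0\in(N/4,N/2]$ be a power of two, and take disjoint $r_0$-blocks $Q,Q'\subset R$. Starting from $b$, pool $R$, then $R'$, then $Q\cup R'$. The blocks $Q$ and $Q'$ now carry values $w_0\pm v_0$, where
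$$
w_0-v_0=\bar b_R,\qquad 2v_0=(G_Q+G_{R'})^{-1}G_{R'}(\bar b_{R'}-\bar b_R).
$$
In particular, $|v_0|\ge c\nu$.

*Amplification.* Suppose that two $r_j$-blocks carry $w_j\pm v_j$, and halve both. Since $d\ge2$, there is $v'$ with $v_j^{\mathsf T}v'=0$ and $|v'|=|v_j|$. Measuring values from $w_j$, apply Lemma 3 three times:
$$
(v_j,-v_j)\to(v',-v'),\qquad (v_j,v')\to(v_j+v',0),\qquad(-v_j,-v')\to(-v_j-v',0).
$$
Each of these moves preserves the midpoint and the distance of its pair. In the last two, use the indicated direction with the actual midpoint and distance. With $r_{j+1}=r_j/2$ and $\zeta_j=(r_j\delta)^{-1/10}$, we obtain two $r_{j+1}$-blocks with
$$
|v_{j+1}|=\sqrt2\,|v_j|\,(1+O(\zeta_j)),\qquad |w_{j+1}-w_j|\le C\zeta_j|v_j|.
$$
Stop at the last index $\ell$ with $r_\ell\delta\ge\tau_0$. The $\zeta_j$ form a geometric sequence with sum $O(\tau_0^{-1/10})$. For large $\tau_0$, it follows that
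$$
|v_\ell|\ge\tfrac12\,2^{\ell/2}|v_0|\ge c\sqrt{N\delta/\tau_0}\,|v_0|,\qquad |w_\ell-w_0|\le C\tau_0^{-1/10}|v_\ell|.
$$

*Absorption.* Fix $a_0\in R'$ and a unit vector $u$. Apply Lemma 3 with target $|v_\ell|u$, and pool the resulting block with $a_0$. This last pooling changes the value of the block by at most $C|v_\ell|/r_\ell\le C|v_\ell|/\tau_0$. Taking first $\tau_0$ and then $N\delta$ large, we obtain a vector $x$ with
$$
u^{\mathsf T}(x_{a_0}-\bar b_R)\ge|v_\ell|/2\ge c\sqrt{N\delta}\,\nu.\tag{3}
$$
All poolings took place within $R\cup R'$, so $F(x)=F(b)$ by Lemma 1(b).

Let $a\notin R\cup R'$. The set $\{x_{a_0}:F(x)=F(b),\ x_a=b_a\}$ is convex and contains a point satisfying (3) for every $u$. By the separation theorem, it contains the open ball of radius $c\sqrt{N\delta}\,\nu$ about $\bar b_R$. If $b_a$ lies in this ball, then some $x$ with $F(x)=F(b)$ has $x_{a_0}=x_a$. Lemma 1(a) completes the proof. □

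### A.3 Proof of Theorem 2

We first show that pooling across two well-separated groups causes a loss of between-group sum of squares that later poolings cannot repair. We then build the penalty from this fact.

Set
$$
\rho=1+2/\sqrt\alpha,\quad \eta=1/(2000\rho),\quad \mu=1100\rho^2\delta,\quad k=\min\{M,\lfloor1/(64\mu)\rfloor\}.
$$
For small $\delta_0$, we have $I/2\preceq G_a\preceq2I$, $k\ge2$, $\mu k\le1/64$ and $k\delta\le1/4$.

A *trajectory* is a finite sequence $x^0,\dots,x^T$ in which each step pools two treatments. A set *separates* a pair if it contains exactly one member of it. If $a\in S$ and $a'\notin S$, any set function of the form $\Phi_S=\text{const}+\sum_{i\in S}\phi_i$ satisfies
$$
\Phi_S=\tfrac12\big(\Phi_{S\cup\{a'\}}+\Phi_{S\setminus\{a\}}\big)+\tfrac12(\phi_a-\phi_{a'}).\tag{4}
$$

**Lemma 4.** *Let $B\ge1$. Suppose that a trajectory has $\|x^0\|_\infty\le B$, and that every $x^t$ is within $\|\cdot\|$-distance $\sqrt k$ of $\{y:\|y\|_\infty\le B\}$. Then $\|x^t\|_\infty\le16B$ for all $t$.*

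*Proof.* Let $\Phi_S=\sum_{a\in S}G_ax_a^t$ and $g(j)=B(8j-4j^2/k)$. We show by induction on $t$ that $|\Phi_S|\le g(|S|)$ whenever $|S|\le k$. This holds at $t=0$. For $|S|=k$ it holds at all times, since the Cauchy–Schwarz inequality gives $|\Phi_S|\le2Bk+\sqrt2k\le g(k)$.

Suppose that a step pools $a,a'$ to the value $y$. Sets that do not separate the pair keep their sums, so $|y|\le g(2)\le16B$. For a separating set of size $j<k$, (4) gives
$$
|\Phi_S|\le g(j)-4B/k+16B\delta\le g(j).
$$
Taking $|S|=1$ proves the lemma. □

Fix $p,q\in\mathbb R^d$ with
$$
|p|,|q|\le\rho,\qquad|p-q|\ge1/2.\tag{5}
$$
For any set $S$, let $v_S$ equal $p$ on $S$ and $q$ elsewhere. Define
$$
\Psi_S(x)=\|x\|^2-\|x-v_S\|^2,\qquad \Xi_{S,S'}=\Psi_S+\Psi_{S'}+\mu\min\big\{k,\big||S|-|S'|\big|\big\}^2,
$$
and let $\Xi=\max_{S,S'}\Xi_{S,S'}$, where the maximum is over all pairs of sets.

**Lemma 5.** *Let $x'=\Pi_{\{a,a'\}}x$ and $\|x'\|_\infty\le256\rho$. Then either $\Xi(x')\le2\|x'\|^2-k/64$, or $\Xi(x')=\Xi_{S,S'}(x)$ for sets $S,S'$ that do not separate $a,a'$.*

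*Proof.* Let $(S,S')$ attain the maximum at $x'$. If their sizes differ by at least $k$, then
$$
\|x'-v_S\|^2+\|x'-v_{S'}\|^2\ge\tfrac12\|v_S-v_{S'}\|^2\ge k/16,
$$
and the first alternative follows from $\mu k^2\le k/64$.

Otherwise, suppose that $a\in S$ and $a'\notin S$. Identity (4) applies to $\Psi_S(x')$ with $\phi_i=(p-q)^{\mathsf T}G_i(2x'_i-p-q)$. Since $x'_a=x'_{a'}$, we have $|\phi_a-\phi_{a'}|/2\le1028\rho^2\delta<\mu$. Averaging over $S\cup\{a'\}$ and $S\setminus\{a\}$ increases the last term of $\Xi_{S,S'}$ by exactly $\mu$. This contradicts maximality.

By symmetry, neither set separates the pair. The pooling then fixes $v_S$ and $v_{S'}$, so it leaves $\Psi_S$ and $\Psi_{S'}$ unchanged. □

Let $\mathcal E$ be the orthogonal complement of the vectors that are constant over all treatments. For admissible $S$, let $\mathcal U_S\subset\mathcal E$ consist of the vectors constant on each of $S$ and $S^c$. Write $\pi_S$ for the projection onto $\mathcal U_S$, and $\mathcal N_S$ for the orthogonal complement of $\mathcal U_S$ in $\mathcal E$.

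If $v\in\mathcal U_S$ and $M/2\le\|v\|^2\le2M$, its two values $p,q$ have length at most $2/\sqrt\alpha$. They satisfy (5), because subtracting a constant cannot decrease $\|v\|$, so that $\|v\|^2\le2M|p-q|^2$.

**Lemma 6.** *Let $S_0,S_1$ be admissible. Let $v\in\mathcal U_{S_0}$ and $z\in\mathcal N_{S_0}$ satisfy $\|v\|^2\le M$, $\|z\|_\infty\le\eta$ and $\|z\|^2\le\eta^2k$. If a trajectory starts at $v+z$ and first pools a pair separated by $S_0$, then $\|\pi_{S_1}x^T\|^2\le M-\eta^2$.*

*Proof.* By convexity, we may assume $\|v\|^2=M$. Suppose that the conclusion fails. Then
$$
D:=\|x^0\|^2-\|x^T\|^2\le2\eta^2k .
$$

*Step 1: the trajectory stays bounded.* Take $(p,q)$ to be the values of $v$. We claim that $\min_S\|x^t-v_S\|^2\le k/64$ for all $t$. Otherwise, let $t\ge1$ be the first time at which this fails. Each step has squared length at most $D$, so Lemma 4 gives $\|x^s\|_\infty\le16\rho$ for $s\le t$.

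Start from $y^t=x^t$ and apply the same poolings in reverse order, obtaining $y^{t-1},\dots,y^0$. Self-adjointness gives $\langle x^s,y^s\rangle=\|x^t\|^2$, and $\|y^s\|\le\|x^t\|$. Expanding $\|x^s-y^s\|^2$ yields
$$
\|x^s-y^s\|^2\le D,\qquad\|y^0\|^2\ge\|x^t\|^2-D.
$$
Lemma 4 with $B=16\rho$ now gives $\|y^s\|_\infty\le256\rho$.

By the choice of $t$, we have $\Xi(y^t)\le2\|x^t\|^2-k/64$. Lemma 5 carries this bound to $\Xi(y^0)$. On the other hand,
$$
\Xi(y^0)\ge2\|y^0\|^2-2\|y^0-v\|^2\ge2\|x^t\|^2-16\eta^2k,
$$
which is a contradiction. The claim follows, and Lemma 4 gives $\|x^t\|_\infty\le16\rho$ for all $t$.

*Step 2: the first loss persists.* Now take $(p,q)$ to be the values of $\pi_{S_1}x^T$, and write $(p_0,q_0)$ for those of $v$. Both pairs satisfy (5). By the triangle inequality, either both $|p-q_0|$ and $|q-p_0|$ are at least $1/4$, or both $|p-p_0|$ and $|q-q_0|$ are. Hence there is $S_*\in\{S_0,S_0^c\}$ such that
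$$
\|v-v_S\|^2\ge|S\triangle S_*|/32\quad\text{for all }S.
$$
Since $z\perp v_{S_*}$, we also have $|\langle z,v_S\rangle|\le4\eta\rho|S\triangle S_*|$. Therefore
$$
\Psi_S(x^0)=M-\|v-v_S\|^2+2\langle z,v_S\rangle\le M-|S\triangle S_*|/40 .
$$
Using $\mu k\le1/64$, we obtain
$$
\Xi_{S,S'}(x^0)\le2M-\big(|S\triangle S_*|+|S'\triangle S_*|\big)/128 .
$$
A set that does not separate the first pooled pair differs from $S_*$. Moreover, $2\|x^t\|^2-k/64\le2M-1/64$ for all $t$. Lemma 5 thus gives $\Xi(x^t)\le2M-1/64$, first for $t=1$ and then for all later $t$. Since $\Xi(x^T)\ge2\Psi_{S_1}(x^T)=2\|\pi_{S_1}x^T\|^2$, this is a contradiction. □

*Construction of the penalty.* We work in $\mathcal E$ and extend the penalty by ignoring the constant component. For admissible $S$, let
$$
Z_S^0=\{z\in\mathcal N_S:\|z\|_\infty\le\eta/16,\ \|z\|\le\eta\sqrt k/16\}.
$$
Let $Z_S$ be the closed convex hull of $Z_S^0$ and its images under products of pair poolings not separated by $S$. Lemma 4, applied to $16z/\eta$, shows that the elements of $Z_S$ satisfy the conditions of Lemma 6. Put
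$$
K_S=\{v\in\mathcal U_S:\|v\|^2\le M\}+Z_S.
$$
Let $K_0$ be the closed convex hull of the endpoints of all trajectories that start in some $K_S$ and first pool a pair separated by that $S$.

The set $K_0$ is bounded, symmetric and invariant under pair poolings. Its support function $h_{K_0}$ therefore does not increase under pair pooling. By Lemma 6, $h_{K_0}(x)\le\sqrt{M-\eta^2}\|x\|$ on every $\mathcal U_S$.

Any norm $h$ can be smoothed to $h_\tau(x)=\min_y\{h(y)^2+\|x-y\|^2/\tau\}^{1/2}$. This is a norm, and it is differentiable away from zero because its square is a Moreau envelope [13]. It increases to $h$ uniformly on the unit sphere as $\tau\downarrow0$. If $h$ does not increase under an orthogonal projection, neither does $h_\tau$.

Smoothing $h_{K_0}$ plus a small multiple of $\|\cdot\|$ gives a norm $P_0$ with
$$
P_0>h_{K_0}\ \text{ on }\mathcal E\setminus\{0\},\qquad P_0<\sqrt M\|\cdot\|\ \text{ on each }\mathcal U_S\setminus\{0\}.
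$$
Smoothing $h_{Z_S}$ on $\mathcal N_S$ gives a norm $h_S=h_{S^c}$ with $h_{Z_S}/2\le h_S\le h_{Z_S}$. Define
$$
P_S(x)=\sqrt M\|\pi_Sx\|+h_S(x-\pi_Sx),\qquad P=\max\Big\{P_0,\ \max_{S\text{ admissible}}P_S\Big\}.
$$

Suppose that $x\ne0$ is fixed by a pair pooling $\Pi$, and that $S$ separates the pair. Then
$$
P_S(x)\le h_{K_S}(x)=h_{\Pi K_S}(x)\le h_{K_0}(x)<P_0(x).\tag{6}
$$
The other terms in the maximum do not increase under $\Pi$. Hence $P(\Pi x)\le P(x)$ for all $x$, and by uniqueness in (1), ties in $b$ persist along the whole path.

Inequality (6) also shows that $P=P_S$ near each nonzero point of $\mathcal U_S$, since every admissible set other than $S$ and $S^c$ separates a tied pair there.

*The penalty is hierarchical.* Let $x=\hat\beta(\lambda)$ and $x_a=x_{a'}$. There are three cases.

(1) If $x=0$, then $b\in\lambda\partial P(0)$. This remains true for larger $\lambda$.

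(2) Suppose that $x\in\mathcal U_S\setminus\{0\}$. Then $x$ also solves (1) with penalty $P_S$. That problem splits over $\mathcal U_S\oplus\mathcal N_S$, and its solution lies in $\mathcal U_S$ exactly when
$$
b-\pi_Sb\in\lambda\,\partial h_S(0).\tag{7}
$$
Condition (7) persists as $\lambda$ grows. Whenever it holds, the solution for $P_S$ is also the solution for $P$, because $P\ge P_S$ with equality on $\mathcal U_S$.

(3) Otherwise, let $y=b-\Pi_{\{a,a'\}}b$. By (6), each term attaining the maximum $P(x)$ is either $P_0$ or some $P_S$ with $S$ not separating the pair. In the latter case, $y\in\mathcal N_S$ and $x-\pi_Sx\ne0$. Along the line $x+ty$, every such term is therefore differentiable at $t=0$. It is also minimized there, since pooling maps the line to $x$. Thus $P$ has derivative zero along this line, and optimality gives $0=\langle b-x,y\rangle=\|y\|^2$. The tie is already present in $b$, so it persists.

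*Recovery.* Condition (7) holds for $\lambda\ge32\eta^{-1}\max\{\|z\|_\infty,\|z\|/\sqrt k\}$, and this threshold is at most $C(\|z\|_\infty+\sqrt\delta\|z\|)$. The fit is then
$$
\big(1-\lambda\sqrt M/\|\pi_Sb\|\big)_+\,\pi_Sb .
$$
Since $\|\pi_Sb\|\ge c\sqrt M|\bar b_S-\bar b_{S^c}|$, the assumed separation makes this nonzero for some such $\lambda>0$. □

### A.4 Proof of Theorem 3

A vector $\beta$ solves (1) with penalty $P_1$ exactly when
$$
G_a(b_a-\beta_a)=\sum_{a'\ne a}u_{aa'}\quad\text{for all }a,\tag{8}
$$
for some $u_{aa'}=-u_{a'a}\in[-\lambda,\lambda]^d$ with $u_{aa',j}=\lambda\operatorname{sign}(\beta_{aj}-\beta_{a'j})$ whenever this difference is nonzero.

Proof of (a): Given the solution at $\lambda$, divide the treatments into tie classes separately in each coordinate $j$. Let $f_{aj}=\sum_{a'}\operatorname{sign}(\beta_{aj}-\beta_{a'j})$, which is constant on each class. Let $w$ minimize $\frac12\|w\|^2-\sum_{a,j}f_{aj}w_{aj}$ among arrays constant on the classes. Then $r_{aj}=(G_aw_a)_j$ has class average $f_{aj}$.

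With $\omega=\max|w_{aj}|$, the assumption gives $|r_{aj}-w_{aj}|\le\omega/M$. Hence $\omega\le M-1+\omega/M$, so $\omega\le M$, and $|r_{aj}-r_{a'j}|\le2$ within a class.

Move to $(\lambda+t,\beta-tw)$. Within a class $B$, add $t(r_{aj}-r_{a'j})/|B|$ to $u_{aa',j}$. This increment has size at most $t$. Between classes, use $\lambda+t$ times the sign. Condition (8) then holds up to and including the first time at which two classes meet. Repeating this finitely many times gives the rest of the path, and no class splits.

Proof of (b): Take $b_a=b_{a'}=0$ and $b_i=s\in\{-1,1\}^d$ for all other $i$. By Lemma 1(a), treatments $a$ and $a'$ have a common fitted value $y$. For small $\lambda$, (8) reads
$$
G_ay=\lambda(M-2)s-u_{aa'},\qquad G_{a'}y=\lambda(M-2)s+u_{aa'}.
$$
Thus $u_{aa'}=\lambda(M-2)(G_{a'}-G_a)(G_a+G_{a'})^{-1}s$. This must lie in $[-\lambda,\lambda]^d$ for every $s$.

Proof of (c): Let $\beta$ minimize the criterion among vectors constant on the groups, and put $r_a=G_a(b_a-\beta_a)$. Its optimality conditions supply multipliers between groups that depend only on the two groups and satisfy (8) after summation over each group $S$. Consequently, for $a,a'\in S$,
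$$
|\bar b_S-\beta_a|\le2\lambda M\sqrt d,\qquad |r_a-r_{a'}|\le4\|z\|_\infty+\alpha\lambda M/2 .
$$
If $\lambda\ge8\|z\|_\infty/(\alpha M)$, the choice $u_{aa'}=(r_a-r_{a'})/|S|$ completes (8). The groups remain distinct if their pooled estimates are more than $4\lambda M\sqrt d$ apart. The assumption allows a $\lambda>0$ meeting both requirements. □

### A.5 Proof of Theorem 4

Rescale the outcomes so that $\sigma/\sqrt m=1$. Then $b_a=\beta_a^0+G_a^{-1/2}\xi_a$, where the $\xi_a$ are independent standard normal vectors, independent of the design.

Proof of (a): Put $\delta=m^{-1/2}$, so that $\Lambda=\sqrt{M\delta}$. Call $a$ *good* if
$$
G_a\succeq I/\kappa,\qquad|G_a-I|\le\kappa\delta,\qquad|b_a-\beta_a^0|\le\kappa.
$$
We can choose $\kappa$, independently of $m$, so that each treatment is good with probability at least $1-\alpha/4$. This follows from Chebyshev's inequality, together with almost sure invertibility of $G_a$ for the finitely many small values of $m$.

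There is also $r>0$, independent of $m$, such that
$$
\Pr\{|\operatorname{tr}(HG_a)|\le r\delta\}\le\alpha/16,\qquad\Pr\{a\text{ is good},\ |b_a-y|\le r\}\le\alpha/16\tag{9}
$$
for all symmetric $H$ with $|H|=1$ and all $y\in\mathbb R^d$. The second bound holds because the conditional density of $b_a$ is bounded when $G_a$ is bounded.

If the first bound failed for every $r$, it would fail along sequences $r_j\to0$, $H_j\to H$ and $m_j$. The variable $X^{\mathsf T}HX$ is either atomless or a nonzero constant. If $m_j$ is constant along a subsequence, a sum of independent copies of this variable would vanish with positive probability, which is impossible. If $m_j\to\infty$, Lyapunov's central limit theorem excludes the atomless case, and the law of large numbers excludes the constant case.

Slabs and balls have bounded VC dimension. The uniform law of large numbers for VC classes [15], whose proof by symmetrization needs only independence, now gives the following with probability tending to one. At most $\alpha M/3$ treatments are not good, and for every $H$ and $y$, each event in (9) occurs for at most $\alpha M/8$ treatments.

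On this event, a cluster of size at least $\alpha M$ contains a set $S'$ of $2N$ good treatments, where $N=\lceil\alpha M/4\rceil$. Every split of $S'$ into halves satisfies Assumption 1, after enlarging $\kappa$. Also $\sum_{a\in S'}|b_a-\bar b_{S'}|\ge Nr$. Hence, for some coordinate $j$, the numbers $y_a=(G_a(b_a-\bar b_{S'}))_j$ satisfy $\sum y_a=0$ and $\sum|y_a|\ge cN$.

Let $R$ index the $N$ largest of these numbers, and let $R'=S'\setminus R$. Then $\sum_Ry_a\ge\frac14\sum_{S'}|y_a|$. The left side is a coordinate of
$$
G_R(\bar b_R-\bar b_{S'})=G_RG_{S'}^{-1}G_{R'}(\bar b_R-\bar b_{R'}),
$$
so $|\bar b_R-\bar b_{R'}|$ is bounded below by a positive constant.

By Theorem 1, the cluster contains every treatment whose estimate is within $c_1\Lambda$ of $\bar b_R$, for some constant $c_1>0$. Every good estimate is within $C(1+\max|\beta_a^0-\beta_{a'}^0|)$ of $\bar b_R$. If the constant $c$ in the statement is small, the cluster therefore contains all good treatments. Fewer than $\alpha M$ treatments remain.

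Proof of (b): Bernstein's inequality and Gaussian tail bounds [15] give, with probability tending to one,
$$
\max_a|G_a-I|\le C\sqrt{\frac{\log M}m},\qquad\|b-\beta^0\|_\infty\le C\sqrt{\log M},\qquad\|b-\beta^0\|\le C\sqrt M.\tag{10}
$$
For the true partition, it follows that $\|z\|\le C\sqrt M$, that $\|z\|_\infty\le C\sqrt{\log M}$, and that the pooled estimates have error at most $C\sqrt{\log M}$. Apply Theorem 2 with $\delta=C\sqrt{(\log M)/m}$, and apply Theorem 3(c).

Proof of (c): If $m\ge CM^2\log M$, then (10) and Theorem 3(a) show that $P_1$ is hierarchical.

For the converse, work on the event constructed in the proof of (a), which did not use the bound on the true coefficients. Choose a good $a$ and a symmetric $H$ with $|H|=1$ and $\operatorname{tr}(HG_a)=0$. Some good $a'$ has $|\operatorname{tr}(HG_{a'})|>r/\sqrt m$, so $|G_a-G_{a'}|>r/\sqrt m$. Both matrices are bounded. The condition in Theorem 3(b) therefore fails when $m\le cM^2$. □
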